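# Planning Once in a Small World: Generalization in Relational MDPs with Changing Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Markov decision processes (RMDPs) were introduced so that a plan computed in small environments could be used in large ones. Their original guarantee covers only environments distributed like the training set, assumes that relations never change, and does not bound the loss of the plan. We prove that plans generalize from small worlds to arbitrarily large ones whenever interactions are Lipschitz functions of frequencies. Every object may interact with every other, and relations of any fixed arity may change at random under the planner's control. For a fixed discounted RMDP, one computation on worlds with poly(1/ε) objects yields a class-based value function that is ε-accurate, and a plan that is ε-optimal, in every state of every larger world. We assume nothing about the link structure. The main step shows that replanning is almost worthless in a large world: after one initial look at a random panel of objects, each tuple of objects needs to observe only itself. For horizon H, the size of the training world is singly exponential in H, and we show that this is necessary.

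## 1 Introduction

A planner that can handle ten objects is often asked to control ten thousand. The large problem has the same kinds of objects and obeys the same rules, so one hopes to solve the small problem and reuse the solution.

Guestrin, Koller, Gearhart and Kanodia [15] (GKGK hereafter) made this hope concrete. Their *relational MDPs* describe a whole family of worlds by one schema, and their *class-based value functions* share parameters across objects. In the game Freecraft, a value function computed with two peasants successfully controlled nine.

Their theorem does not explain this success. It compares a value function fitted to sampled worlds with one fitted to the whole distribution, under which large worlds are exponentially rare. It gives no guarantee for a particular large world, and it does not say that either function is close to optimal. GKGK also leave two problems open. Their algorithm is inefficient when many objects interact with many others, and their model requires relations to stay fixed.

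These two problems are obstacles to generalization itself. Consider a battle in which any unit may come within range of any other. The state includes an arbitrary directed graph, and an action gives an order to every pair of units. The planner sees the whole graph, changes it, watches the random outcome, and plans again. No fixed list of counts is a sufficient statistic. Moreover, a planner in a small world can exploit accidents of that world at every step, and these may have no counterpart at scale.

We prove that plans nevertheless generalize, provided that objects influence one another through frequencies. There are three results.

1. **Replanning is unnecessary.** In every sufficiently large world, the optimal centralized policy is nearly matched by a *contingency plan*, in which each tuple of objects reacts only to its own history (Theorem 3.1).
2. **One small world suffices.** The optimal value of a large world is close to the average optimal value of its N-object sub-worlds. A single rule, computed in advance, produces a near-optimal contingency plan in every state of every larger world (Theorem 4.1). With discounting, N is polynomial in 1/ε.
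3. **The growth of N is unavoidable.** Its exponential dependence on the horizon is necessary, as is the dependence of the polynomial's degree on the discount factor (Theorem 5.1).

The benchmark throughout is the true optimum of the large world. We assume no bound on tree width, no distribution over worlds, no limiting graph, and no convexity or mixing.

## 2 Relational MDPs with Changing Relations

A schema specifies an *arity* $r\ge1$, an *aggregation width* $d\ge1$, and finite sets $\Sigma$ and $A$, each with at least two elements. A *world* is a set of $n\ge r+d$ objects. An *atom* is a tuple of at most $r$ distinct objects. A state $s$ assigns an element of $\Sigma$ to every atom, and an action $a$ assigns an element of $A$ to every atom.

Atoms of length one carry the class and attributes of an object, and longer atoms carry relations. The empty atom carries global variables, such as the status of a unique barrack. Links are thus part of the state, and a fixed link is one that the dynamics never alter.

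Let $x$ be an array indexed by atoms, and let $u=(u_1,\dots,u_j)$ be a tuple of distinct objects. We write $x[u]$ for the restriction of $x$ to these objects, renamed $1,\dots,j$:
$$x[u](i_1,\dots,i_\ell)=x(u_{i_1},\dots,u_{i_\ell}).$$
The restriction includes the empty atom. In particular, $s[u]$ is a state of a world with $j$ objects.

The dynamics use a normalized count aggregator. For an atom $e$, let $y$ be a uniformly random tuple of $d$ distinct objects outside $e$. We call $(s,a)[ey]$ a *pattern*, and write $\nu_e(s,a)$ for its distribution. Given $s$ and $a$, the atoms move independently, with
$$s'(e)\sim P_{|e|}\big(\nu_e(s,a)\big).$$
The reward is $R(s,a)=R(\nu_\emptyset(s,a))\in[0,1]$. A sum of per-object rewards is therefore measured per object. The maps $P_0,\dots,P_r$ and $R$ belong to the schema and do not depend on $n$.

**Assumption 2.1** *There is an $L\ge1$ such that, for all pattern distributions that can arise,*
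$$\mathrm{TV}(P_\ell(\nu),P_\ell(\nu'))\le L\,\mathrm{TV}(\nu,\nu'),\qquad |R(\nu)-R(\nu')|\le L\,\mathrm{TV}(\nu,\nu'),$$
*where* TV *is total variation distance.*

Different values of $(s,a)[e]$ give pattern distributions with disjoint supports. Hence the assumption allows any dependence of an atom on the states and actions of the atoms inside it, including the global variables. It restricts only the dependence on frequencies. The constant $L$ may be large, so interactions need not be weak.

**Example 2.2 (A battle with changing ranges)** *Let $r=2$ and $d=1$. Each object has a class and a health level. The state of a pair $(x,y)$ says whether $y$ is within range of $x$, and its action is to attack, approach or retreat. An enemy is wounded with a probability that grows with the fraction of objects that are living footmen attacking it from within range. An approach by $x$ succeeds with a probability that falls with the fraction of objects that are living enemies with $x$ in range. The reward is the fraction of objects that are dead enemies. There are $2^{\Theta(n^2)}$ states and actions, and the initial range relation is arbitrary.* ∎

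Fix a discount factor $\gamma\in(0,1]$. We write $V_h(s)$ for the largest expected value of $\sum_{t<h}\gamma^tR(s_t,a_t)$ over all centralized, fully observing policies. When $\gamma<1$, we write $V^*(s)$ for the infinite-horizon optimum. The world is determined by the argument $s$.

For a horizon $H\ge1$ and an accuracy $\varepsilon\in(0,1]$, our results use the size
$$N(\varepsilon,H)=\Big\lceil\big(C^H/\varepsilon\big)^{\theta_r}\Big\rceil,\qquad \theta_r=(r+3)2^{r+1},\qquad C=C_0L^2,\tag{1}$$
where $C_0$ is a sufficiently large constant depending only on $r,d,|\Sigma|$ and $|A|$.

## 3 Acting Without Replanning

An optimal policy maps entire states to entire actions, so it has no meaning in a world of another size. We first replace it with something whose parts can be moved between worlds.

A *table* of horizon $h$ for an atom $e$ specifies, for each $t<h$, the action $a_t(e)$ as a function of the local history $s_0[e],\dots,s_t[e]$. For example, the table of a pair reads the states of its two objects, the relations between them, and the global variables. A *contingency plan* $\pi$ assigns a table to every atom. We write $J_h(s,\pi)$ for its expected return from $s$, and put
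$$U_h(s)=\max_\pi J_h(s,\pi).$$
The tables may be chosen with full knowledge of the initial state. After that, there is no further coordination.

**Theorem 3.1** *In every state $s$ of every world with at least $N(\varepsilon,H)$ objects,*
$$V_H(s)-\varepsilon\le U_H(s)\le V_H(s).$$

**Proof:** See Appendix A.3. ∎

The idea is to remove one round of replanning at a time. Suppose that the planner may look at the next state before choosing the remaining tables. We show that it loses little if each atom chooses its own table after looking only at itself and at a small random panel of objects. The transitions that involve the panel are independent of all the others. They can therefore be *simulated in advance*, and the simulated outcomes serve as well as the real ones. An atom's choice then depends only on its own outcome, so it can be written into a longer table.

This argument is what keeps $N$ small. A direct backward induction would approximate each $V_h$ by an average over sub-worlds and apply a one-stage sampling theorem to obtain $V_{h+1}$. Each step would raise the sub-world size to a power, giving a bound doubly exponential in $H$. In our argument, every step returns a contingency plan, and all contingency plans can be evaluated on sub-worlds of one fixed size.

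## 4 Generalizing Plans to Larger Worlds

Theorem 3.1 still chooses the tables by solving a problem in the large world. We now remove this step as well.

### 4.1 One rule for all worlds

A *panel rule* of size $m$ turns an array $X$ on the objects $1,\dots,n$ into a random array of outputs, as follows.

- The objects $p=(1,\dots,m)$ form the panel. Atoms containing a panel object receive a default output.
- Every set of at most $r$ other objects, including the empty set, receives an independent uniform random seed.
- Let $e$ be such a set, listed in increasing order. The outputs of all orderings of $e$ are a function of $X[pe]$ and of the seeds of the subsets of $e$. This function depends only on $|e|$.

The same rule applies for every $n$. To use it for planning, we number the objects uniformly at random, take the initial state as input, and read the outputs as tables. We write $V^\rho(s)$ for the expected return of the plan produced by the rule $\rho$. In the language of GKGK, the rule assigns tuples to subclasses according to their relations with the panel.

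**Theorem 4.1** *Let $N\ge N(\varepsilon,H)$. There is a panel rule $\rho$ of size less than $N$ such that, in every state $s$ of every world with $n\ge N$ objects:*

*(a) $\big|V_H(s)-\mathbb E_S\,V_H(s[S])\big|\le\varepsilon$, where $S$ is a uniformly random tuple of $N$ distinct objects;*

*(b) $V^\rho(s)\ge V_H(s)-\varepsilon$.*

*The rule depends on neither $n$ nor $s$. It can be computed from worlds with at most $N$ objects, using $\exp(\mathrm{poly}(N))$ arithmetic operations and evaluations of the schema.*

**Proof:** See Appendix A.4. ∎

The procedure is summarized in Fig. 1. At execution time, the work per atom is bounded independently of $n$.

```
1. Planning (once):
   (a) For each state of the N-object world, find the contingency plan
       with the best average return over its k-object sub-worlds.
   (b) Keep a distribution over these states. Repeatedly fit a panel rule
       to the plans, and shift weight to the states where it does badly.
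   (c) Output the uniform mixture of the fitted rules.
2. Acting in a new world:
   (a) Number the objects at random and draw the seeds.
   (b) Each atom looks at itself and the panel, and selects a table.
   (c) Each atom follows its table.
```

Figure 1: The generalization algorithm. The parameter $k$ is set in Appendix A.

**Corollary 4.2** *Fix the schema and $\gamma<1$. For every $\varepsilon\in(0,1]$ there is an*
$$N=O\Big(\varepsilon^{-\theta_r\,(1+\ln C/\ln(1/\gamma))}\Big)$$
*for which both parts of Theorem 4.1 hold with $V^*$ in place of $V_H$. The stationary policy that reapplies $\rho$ at each step, and takes only its first action, loses at most $\varepsilon/(1-\gamma)$.*

**Proof:** Take the least $H$ with $\gamma^H/(1-\gamma)\le\varepsilon/2$, so that $0\le V^*-V_H\le\varepsilon/2$. Apply Theorem 4.1 with accuracy $\varepsilon/2$, and act arbitrarily after time $H$. The first action $a$ of $\rho$ satisfies $\mathbb E[R(s,a)+\gamma V^*(s')]\ge V^\rho(s)\ge V^*(s)-\varepsilon$ in every state. Iterating this inequality proves the last claim. ∎

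### 4.2 Class-based value functions

In our normalization, a class-based value function of scope $j$ has the form
$$\mathcal V(s)=\mathbb E_u\,w(s[u]),$$
where $u$ is a uniformly random tuple of $j$ distinct objects. The subfunction $w$ is shared by all tuples, and can read their classes and links. Part (a) of Corollary 4.2 says that one function of this form, with $j=N$ and $w=V^*$, is accurate in all large worlds. Thus the representability assumption of GKGK becomes a theorem once polynomial scopes are allowed.

In practice one would use a much smaller scope. The training world then certifies the result.

**Corollary 4.3** *Let $N$ be as in Corollary 4.2, and let $\mathcal V$ be any class-based value function of scope at most $N$. In every state of every world with at least $N$ objects,*
$$|\mathcal V(s)-V^*(s)|\le\mathbb E_S\big|\mathcal V(s[S])-V^*(s[S])\big|+\varepsilon.$$
*If $\mathcal V$ has max-norm error $\varepsilon'$ in the $N$-object world, then its greedy policy loses at most $2\gamma(\varepsilon+\varepsilon')/(1-\gamma)$ in every larger world.*

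**Proof:** A random sub-tuple of a random tuple is uniformly distributed, so $\mathcal V(s)=\mathbb E_S\mathcal V(s[S])$. Part (a) now gives the inequality. The last claim uses the standard fact that a max-norm error of $\Delta$ gives a greedy loss of at most $2\gamma\Delta/(1-\gamma)$ [21]. ∎

The inequality can also be averaged over any distribution of large worlds and states. It then bounds the weighted $L_1$ error, the criterion of GKGK, by the error on small sub-worlds. No tail condition on the number of objects is needed.

## 5 The Size of the Training World

The size in Eq. (1) is exponential in the horizon. An elementary amplification example shows that it must be. Let $V_{\max}=\sum_{t<H}\gamma^t$, where $H$ may be infinite if $\gamma<1$.

**Theorem 5.1** *For every $L\ge2$ there is a schema with $r=d=1$, $|\Sigma|=3$ and $|A|=2$ that satisfies Assumption 2.1 and has the following property. Let $T$ be an integer with $1\le T<H$ and $\gamma^T\ge5\varepsilon$. Then conclusion (a) of Theorem 4.1 requires $N\ge4(\varepsilon/V_{\max})^2L^{2T}$, and conclusion (b) requires $N\ge L^{2T}/8$.*

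**Proof:** Let $\Sigma=\{0,1,?\}$ and $A=\{0,1\}$. If the global state is $?$, it is replaced by the global action, which we call the *bet*. Otherwise it stays fixed. Each object moves to state 1 with probability $\frac12+L(f-\frac12)$, clipped to $[0,1]$, where $f$ is the fraction of other objects in state 1. Otherwise it moves to state 0. The reward is the fraction of objects whose state equals the global state.

Put $\beta=L^{-T}/2\le1/4$, and draw the initial object states as independent bits of mean $\frac12+\beta$ or $\frac12-\beta$. By induction and the law of large numbers, as $n\to\infty$ the fraction of ones at time $t$ converges in probability to $\frac12\pm\min(\frac12,L^t\beta)$. In the limit, a global state that matches the sign earns at least as much as the opposite one at every time, and earns 1 more at time $T$.

The relative entropy between the two bit distributions is $2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2$. By Pinsker's inequality, the two laws of $N$ initial bits are at total variation distance $\tau\le\sqrt{2N}\,L^{-T}$.

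For (a), start with global state 1. The expected values under the two signs differ by at least $5\varepsilon-o(1)$, whereas (a) bounds the difference by $2\varepsilon+V_{\max}\tau$. Hence $\tau\ge3\varepsilon/V_{\max}$, which gives the first bound.

For (b), start with global state $?$ and choose the sign by a fair coin. The bet depends only on the panel and on independent randomness. If $\tau\le1/2$, it is wrong with probability at least $1/4$. The expected loss against betting on the majority is then at least $5\varepsilon/4-o(1)$, contradicting (b). Hence $\tau>1/2$, which gives the second bound. ∎

For $\gamma=1$, $H\ge2$ and $\varepsilon\le1/5$, conclusion (b) thus requires $N\ge L^{2H-2}/8$. For $\gamma<1$ and infinite horizon, it requires $N=\Omega(\varepsilon^{-2\ln L/\ln(1/\gamma)})$. When $L\ge2$ and $\gamma\ge1/2$, this degree matches that of Corollary 4.2 up to a factor independent of $L$ and $\gamma$.

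## 6 Discussion and Conclusions

We have shown that, when interactions are aggregated by frequencies, one computation in a small world gives near-optimal behavior in every larger world. For this class of models, neither high connectivity nor changing relations prevent generalization.

Several lines of work are related. Symbolic dynamic programming [6] computes exact value functions that are independent of the number of objects, for domains described in first-order logic. Mean-field control gives polynomial convergence rates when states and actions belong to single objects [9; 20], which corresponds to $r=1$. Graphon models add a fixed weighted network [3; 8]. The closest control result that we know is due to Djete [12]. He allows actions on pairs over a fixed interaction kernel in continuous time, and proves convergence to a limit problem with local feedback controls when the kernels converge in cut norm. Our results allow the relations themselves to evolve at random, cover every arity and global noise, and give a polynomial bound that is uniform over all states. They also provide one plan for all worlds.

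One-stage versions of our question are studied in property testing. Reconstructing a solution from a small sample goes back at least to Goldreich, Goldwasser and Ron [14]. Polynomial sampling bounds are known for dense constraint satisfaction with variables on single objects [2; 5]. Variables on tuples were treated by Lovász and Vesztergombi [19] and, with tower-type bounds for hypergraphs, by Karpinski and Markó [17]. Carenini and Seth [10] recently obtained a polynomial bound for the related problem of distance estimation.

Our Lemma A.2 is a one-stage tool of this kind. Its proof is a finite version of the reference-set argument for the Aldous–Hoover theorem [1; 16; 4], combined with entropy conditioning as in [7]. The contribution of this paper is the sequential theory: the elimination of replanning, the resulting singly exponential dependence on the horizon, and the single rule for all worlds.

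The results have limits. Frequencies do not see sparse links, so the model does not cover Blocksworld, a ring of computers, or a footman that selects one particular enemy. Some such restriction is necessary for sampling objects, since a bounded sample cannot distinguish a large perfect matching from an empty relation. The constants in Eq. (1) are far too large to use directly, and we report no experiments. Finally, Theorem 5.1 does not address the dependence of the degree on the arity.

## A Proofs of Theorems 3.1 and 4.1

Notation:

- $D$ is the number of atoms on $r+d$ objects, so there are at most $Q=(|\Sigma||A|)^D$ patterns.
- $c=d\sqrt Q$ and $\Lambda=1+2LD$.
- $\eta=\varepsilon/(9H)$ and $\delta=\eta/H$.
- $k=\max\{2(r+d),\lceil(Lc\Lambda^H/\eta)^2\rceil\}$.
- $B=2|\Sigma|^{DH}\ln|A|\ge1$. For each $h\le H$, an atom has at most $\exp(B)$ tables of horizon $h$.
- $m=\big\lceil\big((2k)^{r+1}(r+1)^2B/\delta^2\big)^{2^r}\big\rceil$ and $u^\circ=(m+1,\dots,m+k)$.
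- $\bar J_h(s,\pi)=\mathbb E_u\,J_h(s[u],\pi[u])$, for a uniformly random tuple $u$ of $k$ distinct objects.
- $\bar U_h(s)=\max_\pi\bar J_h(s,\pi)$.

Renaming objects does not change $J_h$, so $\bar J_h$ is also the average over increasing tuples.

Put $K=C^H/\varepsilon$. For $C_0$ large enough, we have $2k\le K^2$, $(r+1)^2B/\delta^2\le K^2/2$ and $1/\delta\le K$. Hence $2km/\delta\le K^{(2r+4)2^r+3}\le N(\varepsilon,H)$. Every $n\ge N(\varepsilon,H)$ therefore satisfies
$$n\ge m+k,\qquad km/n\le\delta.\tag{2}$$

### A.1 Evaluating a contingency plan

**Lemma A.1** *In a world with at least $k$ objects, $|J_h(s,\pi)-\bar J_h(s,\pi)|\le\eta$ for all $s$, $\pi$ and $h\le H$.*

**Proof:** We use the standard coupling of [18], in its exponential form. Given independent standard exponential variables $(\xi_x)_{x\in\Sigma}$, draw from a distribution $q$ by minimizing $\xi_x/q(x)$. If $q(x),q'(x)>0$, the draws from $q$ and $q'$ both equal $x$ with probability
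$$\Big(\sum_{x'}\max\Big\{\frac{q(x')}{q(x)},\frac{q'(x')}{q'(x)}\Big\}\Big)^{-1}\ge\frac{\min\{q(x),q'(x)\}}{1+\mathrm{TV}(q,q')}.$$
Summing over $x$ shows that the draws differ with probability at most $2\,\mathrm{TV}(q,q')$.

Run $\pi$ in the full world and in the sub-world on $u$. Use fresh exponentials for each atom and time, shared between the two runs. The full run is independent of $u$. Call an atom of the sub-world *spoiled* at time $t$ if its states in the two runs have differed at some time up to $t$. Let $b_t$ be the largest probability of this event, over all choices of the atom's positions in $u$. Then $b_0=0$.

Fix the positions of an atom $e$ in $u$, and consider three distributions of its pattern at time $t$:

- $\nu$, taken from the full run;
- $\nu'$, taken from the full run with $y$ restricted to the objects of $u$;
- $\tilde\nu$, taken from the sub-world run.

Tables read only local histories. Hence the patterns on $ey$ agree in the two runs unless one of the at most $D$ atoms inside $ey$ is spoiled. This gives $\mathbb E\,\mathrm{TV}(\nu',\tilde\nu)\le Db_t$.

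Next, condition on the full run and on the objects of $e$. The other objects of $u$ form a uniform subset of size at least $\max\{k/2,2d\}$, so $\mathbb E\nu'=\nu$. The sums $\mathbb E\sum_z\nu'(z)^2$ and $\sum_z\nu(z)^2$ are the probabilities that two independent choices of $y$ give the same pattern, within the subset and within the full world respectively. In either experiment, the two choices overlap with probability at most $2d^2/k$. Conditioned on not overlapping, they have the same law in both experiments. Thus $\sum_z\mathrm{Var}\,\nu'(z)\le4d^2/k$, and the Cauchy–Schwarz inequality gives $\mathbb E\,\mathrm{TV}(\nu,\nu')\le c/\sqrt k$.

We conclude that $\mathbb E\,\mathrm{TV}(\nu,\tilde\nu)\le w_t$, where $w_t=Db_t+c/\sqrt k$. The coupling and Assumption 2.1 give $b_{t+1}\le b_t+2Lw_t$, so $w_{t+1}\le\Lambda w_t$. The expected rewards at time $t$ differ by at most $Lw_t$. The total difference is at most $\sum_{t<H}Lc\Lambda^t/\sqrt k\le Lc\Lambda^H/\sqrt k\le\eta$. ∎

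### A.2 Replacing a global choice by a panel rule

**Lemma A.2** *Let $(X,Y)$ be a random pair of finite-valued arrays on the atoms of $\{1,\dots,n\}$, with $n\ge m+k$. Suppose that their joint law is invariant under renaming objects, and that each entry of $Y$ has at most $\exp(B)$ possible values. Then there is a panel rule of size $m$ whose output $\hat Y$ on input $X$ satisfies*
$$\mathrm{TV}\big((X,\hat Y)[u],\,(X,Y)[u]\big)\le\delta$$
*for every increasing $k$-tuple $u$ outside the panel.*

**Proof:** Put $\alpha=\delta/(r+1)$, $\kappa=k^{r+1}/\alpha^2$ and $\lambda=2^{r+1}\kappa$. We prove the following claim by induction on $\ell=-1,0,\dots,r$.

*Claim.* Let $p$ be an initial segment of the objects, and call the others *free*. Let $Y$ be an array on the tuples of at most $\ell$ distinct free objects, with the law of $(X,Y)$ invariant under renaming free objects. Suppose that, for some $\beta\ge1$, the entry of each $i$-tuple has at most $\exp(\beta^{\ell+1-i})$ possible values. Put
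$$m_\ell(\beta)=(\ell+1)\,2^{-r-1}(\lambda\beta)^{2^\ell},$$
and suppose that there are at least $m_\ell(\beta)+k$ free objects. Then there is a rule, whose panel extends $p$ by at most $m_\ell(\beta)$ objects, such that
$$\mathrm{TV}\big((X[pu],\hat Y[u]),\,(X[pu],Y[u])\big)\le(\ell+1)\alpha$$
for every increasing $k$-tuple $u$ outside its panel. The rule uses only the seeds of sets of size at most $\ell$.

The lemma is the case $\ell=r$, $\beta=B$ and $p$ empty. Indeed $m_r(B)\le m$, and the panel can be padded with objects that the rule ignores.

For $\ell=-1$ there is nothing to output, so let $\ell\ge0$.

*Step 1: choosing reference objects.* For a set $e$ of $\ell$ free objects, let $Y\langle e\rangle$ list the entries of $Y$ on the $\ell!$ orderings of $e$. For a set $I$ of free objects disjoint from $e$, let $\mathcal G(e,I)$ consist of

- the entries of $X$ on all atoms inside $p\cup I\cup e$, and
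- the entries of $Y$ on all tuples inside $I\cup e$, other than the orderings of $e$.

Let $\phi(j)=\mathrm{Ent}(Y\langle e\rangle\mid\mathcal G(e,I))$ for $|I|=j$, where Ent is Shannon entropy in nats. By invariance, this depends only on $j$. It is nonincreasing and lies in $[0,\ell!\,\beta]$.

Let $M=\lceil k^\ell\beta/(2\alpha^2)\rceil$. Then $Mk\le\kappa\beta\le m_\ell(\beta)$, so $\phi(Mk)$ is defined. By telescoping, some $j\in\{0,k,\dots,(M-1)k\}$ satisfies
$$\phi(j)-\phi(j+k)\le\ell!\,\beta/M.\tag{3}$$
Let $I$ be the first $j$ free objects.

*Step 2: lowering the arity.* Let $v$ be a tuple of $i\le\ell-1$ distinct free objects outside $I$. Define $Y'(v)$ to list the entries $Y(w)$ for all tuples $w$ of length at most $\ell$ that are obtained by inserting zero or more objects of $I$ into $v$. The list is indexed by the inserted objects and their positions. The logarithm of its number of possible values is at most
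$$\sum_{g=i}^{\ell}2^g(\kappa\beta)^{g-i}\beta^{\ell+1-g}\le2^{\ell+1}\kappa^{\ell-i}\beta^{\ell+1-i}\le(\lambda\beta^2)^{\ell-i}.$$
Also,
$$j+m_{\ell-1}(\lambda\beta^2)\le2^{-r-1}\lambda\beta+\ell\,2^{-r-1}(\lambda\beta)^{2^\ell}\le m_\ell(\beta).$$
The law of $(X,Y')$ is invariant under renaming the free objects outside $I$. The induction hypothesis therefore applies to $Y'$, with initial segment $pI$ and parameter $\lambda\beta^2$. It gives a rule that reproduces the law of
$$Z=(X[pIu],\,Y'[u])$$
to within $\ell\alpha$.

*Step 3: restoring the top entries.* The data $\mathcal G(e,I)$ are exactly $X[pIe]$ and $Y'[e]$. Let $q$ be the conditional law of $Y\langle e\rangle$ given these data, defined arbitrarily on data of probability zero. By invariance, the same $q$ serves for every $\ell$-set $e$ outside $p\cup I$.

Let $e_1,e_2,\dots$ be the $\ell$-subsets of $u$. Compare the true law of $(Z,Y\langle e_1\rangle,Y\langle e_2\rangle,\dots)$ with the law in which $Z$ is drawn correctly and the $Y\langle e_i\rangle$ are then drawn independently from $q$. By the chain rule, the relative entropy of the first law with respect to the second is
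$$\sum_i\Big[\phi(j)-\mathrm{Ent}\big(Y\langle e_i\rangle\mid Z,Y\langle e_1\rangle,\dots,Y\langle e_{i-1}\rangle\big)\Big].$$
The conditioning variables in the $i$th term are determined by $\mathcal G(e_i,I\cup(u\setminus e_i))$. The subtracted entropy is therefore at least $\phi(j+k-\ell)\ge\phi(j+k)$. By Eq. (3), the sum is at most $\binom k\ell\ell!\,\beta/M\le2\alpha^2$. By Pinsker's inequality, the two laws are within $\alpha$.

The required rule first generates $\hat Y'$ by the rule from Step 2. For a tuple $v$ shorter than $\ell$, it reads $\hat Y(v)$ from $\hat Y'(v)$. For an $\ell$-set $e$, it draws $\hat Y\langle e\rangle$ from $q(\,\cdot\mid X[pIe],\hat Y'[e])$, using the seed of $e$, which has not been used so far. Applying a common random map does not increase total variation distance. The total error is thus at most $\ell\alpha+\alpha$. ∎

We record two consequences for the case in which $X$ is a state, $Y$ is a contingency plan of horizon $h\le H$, and Eq. (2) holds. Returns lie in $[0,H]$ and $H\delta=\eta$, so the lemma gives
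$$\mathbb E\,J_h\big((X,\hat Y)[u^\circ]\big)\ge\mathbb E\,\bar J_h(X,Y)-\eta.\tag{4}$$
Next, let $\tilde Y$ be any random plan for which $(X,\tilde Y)[u]$ has the same law for all increasing $k$-tuples $u$ outside the panel. A random $k$-set meets the panel with probability at most $km/n\le\delta$. Together with Lemma A.1, this gives
$$\mathbb E\,J_h(X,\tilde Y)\ge\mathbb E\,\bar J_h(X,\tilde Y)-\eta\ge\mathbb E\,J_h\big((X,\tilde Y)[u^\circ]\big)-2\eta.\tag{5}$$

### A.3 Removing one round of replanning

**Lemma A.3** *Consider a world with at least $N(\varepsilon,H)$ objects. For every state $s$, action $a$ and $1\le h\le H$, the successor state $s'$ satisfies*
$$R(s,a)+\gamma\,\mathbb E\,U_{h-1}(s')\le U_h(s)+4\eta.$$

**Proof:** The case $h=1$ is immediate, so let $h\ge2$. For each $s'$, choose a plan $\pi^{s'}$ that attains $U_{h-1}(s')$. Let $\sigma$ be a uniformly random numbering of the objects, independent of $s'$, and put
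$$X=s'[\sigma],\qquad Y=\pi^{s'}[\sigma].$$
The law of $(X,Y)$ is invariant under renaming, so Lemma A.2 provides a panel rule with output $\hat Y$. By Eq. (4) and Lemma A.1,
$$\mathbb E\,J_{h-1}\big((X,\hat Y)[u^\circ]\big)\ge\mathbb E\,U_{h-1}(s')-2\eta.\tag{6}$$

Now draw a second successor $s''$ of $(s,a)$, independently of everything else. Define $\tilde X$ to agree with $s''[\sigma]$ on the atoms that contain a panel object, and with $X$ on all other atoms, including the empty one. Atoms move independently given $(s,a)$. Hence, conditionally on $\sigma$, the arrays $\tilde X$ and $X$ have the same law.

Let $\tilde Y$ be the output of the rule on $\tilde X$. For $u$ outside the panel we have $\tilde X[u]=X[u]$. For every increasing $k$-tuple $u$ outside the panel, $(X,\tilde Y)[u]$ therefore has the law of $(X,\hat Y)[u]$, which is also the law of $(X,\hat Y)[u^\circ]$. Equations (5) and (6) give
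$$\mathbb E\,J_{h-1}(X,\tilde Y)\ge\mathbb E\,U_{h-1}(s')-4\eta.\tag{7}$$

The numbering $\sigma$, the simulated state $s''$ and the seeds are jointly independent of $s'$. Fix values for them such that Eq. (7) still holds with the expectation taken over $s'$ alone. The table that $\tilde Y$ gives to an atom $e$ is now a function of $s'[e]$ only. Indeed, every other entry read by the rule contains a panel object, and so comes from $s''$. Atoms that meet the panel have constant tables.

Define a contingency plan $\pi$ of horizon $h$ as follows. Each atom $e$ first plays $a(e)$. It then observes $s'[e]$ and follows the corresponding table. By the Markov property and Eq. (7),
$$U_h(s)\ge J_h(s,\pi)\ge R(s,a)+\gamma\,\mathbb E\,U_{h-1}(s')-4\eta.\qquad∎$$

**Proof of Theorem 3.1:** A contingency plan is a policy, so $U_h\le V_h$. We have $V_0=U_0=0$ and $V_h(s)=\max_a\{R(s,a)+\gamma\,\mathbb E\,V_{h-1}(s')\}$. Lemma A.3 and induction give $V_h\le U_h+4h\eta$. Finally, $4H\eta\le\varepsilon$. ∎

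Combining this bound with Lemma A.1, every world with at least $N(\varepsilon,H)$ objects satisfies
$$V_H-(4H+1)\eta\le\bar U_H\le V_H+\eta.\tag{8}$$

### A.4 One rule for every state

For a panel rule $\rho$ of size $m$ and a state $s$, define
$$G(\rho,s)=\mathbb E\,J_H\big((X,\hat Y)[u^\circ]\big),$$
where $X$ is $s$ under a uniformly random numbering and $\hat Y$ is the output of $\rho$.

**Lemma A.4** *Let $N\ge N(\varepsilon,H)$. There is a panel rule $\rho$ of size $m$ such that $G(\rho,x)\ge\bar U_H(x)-2\eta$ for every state $x$ of the $N$-object world.*

**Proof:** Let $\mathcal X$ be the finite set of these states. For each $x\in\mathcal X$, choose a plan $\pi^x$ that attains $\bar U_H(x)$. Given a distribution $\mu$ on $\mathcal X$, draw $x\sim\mu$, number the objects at random, and apply Lemma A.2 to the renumbered pair $(x,\pi^x)$. By Eq. (4), we obtain a rule $\rho_\mu$ with
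$$\mathbb E_{x\sim\mu}\big[G(\rho_\mu,x)-\bar U_H(x)\big]\ge-\eta.$$

We remove the dependence on $\mu$ by the minimax argument of [13]. For any sequence of functions $g_1,\dots,g_T:\mathcal X\to[-H,H]$, exponential weighting chooses each $\mu_t$ from $g_1,\dots,g_{t-1}$ so that
$$\frac1T\sum_t\mathbb E_{\mu_t}g_t\le\min_x\frac1T\sum_tg_t(x)+2H\sqrt{\frac{\ln|\mathcal X|}{2T}}$$
[11, Theorem 2.2]. Take $g_t=G(\rho_{\mu_t},\cdot)-\bar U_H$ and $T=\lceil2H^2\ln|\mathcal X|/\eta^2\rceil$. Then $\frac1T\sum_tg_t(x)\ge-2\eta$ for every $x$.

Let $\rho$ be the uniform mixture of the rules $\rho_{\mu_t}$. This is again a panel rule, because part of the seed of the empty set can select $t$. ∎

**Proof of Theorem 4.1:** Let $\rho$ be the rule of Lemma A.4, and let $s$ be a state on $n\ge N$ objects. The quantity $G$ involves only the first $m+k\le N$ objects of a random numbering, so $G(\rho,s)=\mathbb E_S\,G(\rho,s[S])$. By Eq. (5) and Lemma A.4,
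$$V_H(s)\ge V^\rho(s)\ge G(\rho,s)-2\eta\ge\mathbb E_S\,\bar U_H(s[S])-4\eta.\tag{9}$$
For every plan $\pi$ we have $\bar J_H(s,\pi)=\mathbb E_S\,\bar J_H(s[S],\pi[S])$. Restricting a maximizing plan and using Eq. (8) gives
$$\mathbb E_S\,\bar U_H(s[S])\ge\bar U_H(s)\ge V_H(s)-(4H+1)\eta.\tag{10}$$
Equations (9) and (10) yield $V^\rho(s)\ge V_H(s)-(4H+5)\eta$. Since $(4H+5)\eta\le\varepsilon$, this proves (b).

Applying Eq. (8) to each $s[S]$, and then Eqs. (9) and (10), gives
$$V_H(s)-(4H+2)\eta\le\mathbb E_S\,V_H(s[S])\le V_H(s)+(4H+5)\eta,$$
which proves (a).

It remains to bound the computation. For a fixed schema, each of $H$, $B$ and $T$ is at most polynomial in $N$. The $N$-object world has $\exp(\mathrm{poly}(N))$ states, contingency plans and numberings. The returns in the $k$-object world, the plans $\pi^x$, the entropies and conditional laws in Lemma A.2, and the values $G$ can therefore all be computed by enumeration within the stated bound. ∎
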